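\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\1}{\mathbf 1}
\newcommand{\spn}[1]{\left|#1\right|_{\mathrm{span}}}
\newcommand{\nrm}[1]{\left\|#1\right\|_\infty}
\newcommand{\dist}[1]{\langle #1\rangle}
\newcommand{\nsp}{n_{\mathrm{span}}}

\title{Optimal Span-Error Sample Complexity of Stable\\ Markov Decision Processes under General Discounting}
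\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far horizon-free estimation of the optimal Q-function extends beyond geometric discounting. Wang, Blanchet, and Glynn showed that, if every stationary policy mixes within $\tau$ steps, the discounted optimal Q-function can be learned to error $\epsilon$, up to an additive constant, at a leading cost of $\widetilde\Theta(\tau^3\epsilon^{-2})$ samples per state-action pair, whatever the effective horizon $N$. We show that this fails as soon as the discount is compounded every third step. With $24$ states and two actions, the leading term returns to $\tau N^2\epsilon^{-2}$, the cost of sup-norm estimation. A slower horizon-free rate survives for all nonincreasing discount sequences, and its minimax order is $\widetilde\Theta(\tau^7\epsilon^{-4})$. For a deterministic horizon $T$, the minimax complexity is not monotone: it grows as $\tau T^2\epsilon^{-2}$ until $T$ is of order $\tau^2\log(1/\epsilon)$, and then falls to $\tau^3\epsilon^{-2}$. With at least $\tau$ states and actions, the upper and lower bounds agree up to one logarithm of the number of state-action pairs.
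\end{abstract}

\section{Introduction}

Operational systems are often managed over horizons much longer than the time they need to forget their initial state. Most of the optimal value is then a constant shared by all states and actions, and decisions depend only on what is left after this constant is removed. One may hope to learn that remainder at a cost governed by the stability of the system alone.

Wang, Blanchet, and Glynn~\cite{wbg} confirmed this for geometrically discounted Markov decision processes (MDPs) with a generative model. Suppose that every stationary policy mixes within $\tau$ steps, and let $N=(1-\gamma)^{-1}$. Estimating the optimal Q-function in the sup norm takes $\widetilde\Theta(\tau N^2\epsilon^{-2})$ samples per state-action pair. In the span seminorm, which ignores constants, the leading term is only $\widetilde\Theta(\tau^3\epsilon^{-2})$. The cubic rate has since been established for the average-reward criterion as well~\cite{cwcs,sharp}.

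These results suggest that mixing makes the horizon irrelevant to span-error estimation, however the horizon is specified. In applications it is often not geometric: projects have deadlines, interest is compounded monthly, and contracts end only on renewal dates. We therefore let the reward at time $t$ carry an arbitrary nonincreasing weight $w_t$, with effective horizon $N=\sum_t w_t$. We keep the mixing assumption, the sampling model, and the error metrics of~\cite{wbg}.

The sup-norm complexity turns out to depend on $w$ only through $N$, but the span-error complexity depends strongly on the shape of $w$. Under nongeometric weights, the optimal controller consults the clock. It can then retain information about its initial state that every stationary policy would lose, and a small reward for punctuality can make it optimal to do so. Mixing of the stationary policies still limits this effect, and we find the order of that limit.

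\paragraph{Main results and implications.}
Table~\ref{tab} collects the rates. In our results, $\widetilde O$ and $\widetilde\Theta$ hide only a factor $\log(|S||A|)$.

\begin{enumerate}
\item \textit{The horizon-free leading term is fragile.} Replace $\gamma^t$ by $\gamma^{3\lfloor t/3\rfloor}$, which changes no weight by more than a factor $\gamma^{-2}$. For every $N\ge\tau$ and all $\epsilon\lesssim\tau/N$, span-error estimation then needs $\Omega(\tau N^2\epsilon^{-2})$ samples on MDPs of constant size. Discarding the constant saves nothing.

\item \textit{The optimal horizon-free rate is $\tau^7\epsilon^{-4}$.} This many samples suffice for every discount sequence, and periodic compounding shows that neither exponent can be lowered. In particular, the best error guarantee that holds uniformly over discount sequences decays as $n^{-1/4}$, although the model has finitely many parameters.

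\item \textit{Intermediate deadlines are the hardest.} With a deadline $T\geq\tau$, span-error estimation is as hard as sup-norm estimation until $T$ is of order $\tau^2\log(1/\epsilon)$. Beyond that scale, the cubic rate returns.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Discount family & Sup error & Span error (worst case) & Critical horizon\\
\midrule
Geometric (leading terms in~\cite{wbg}) & $\tau N^2\epsilon^{-2}$ & $\tau^3\epsilon^{-2}$ & $\tau$\\
Deadline & $\tau N^2\epsilon^{-2}$ & $\tau^5\epsilon^{-2}\log^2(1/\epsilon)$ & $\tau^2\log(1/\epsilon)$\\
Periodic, or arbitrary & $\tau N^2\epsilon^{-2}$ & $\tau^7\epsilon^{-4}$ & $\tau^3/\epsilon$\\
\bottomrule
\end{tabular}
\caption{Minimax samples per state-action pair, up to a factor $\log(|S||A|)$, for $N,|S|,|A|\ge\tau$ and small $\epsilon$. The third column is the supremum over the family. The last column is the horizon up to which span-error estimation can be as hard as sup-norm estimation.}
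\label{tab}
\end{table}

Thus the horizon-free theorem of~\cite{wbg} combines two facts of different generality. That the horizon can be eliminated follows from mixing alone. That it can be eliminated at the rate $\epsilon^{-2}$, with a cubic dependence on $\tau$, also relies on the form of the discount.

\subsection{Literature Review}

\paragraph{Span-error estimation.}
Devraj and Meyn~\cite{dm} showed that relative Q-learning has asymptotic variance bounded uniformly in the discount factor. The closest work to ours is~\cite{wbg}, whose span-error bound also has an $\epsilon$-independent term of order $N^3$, up to logarithms. For unichain average-reward MDPs, Zurek and Chen~\cite{sharp} obtain the cubic rate in terms of a deviation parameter, and Chen, Wang, Chen, and Si~\cite{cwcs} prove matching cubic bounds in terms of an averaging time. In all these settings some optimal policy is stationary. We reuse the two-state chain and the variance argument of~\cite{wbg}. Our estimator for long deadlines uses the $\lambda$-targeting idea of~\cite{cwcs}.

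\paragraph{Finite horizons and general discounting.}
Without stability assumptions, the minimax theories for discounted and time-homogeneous finite-horizon MDPs run in parallel, with $T$ in place of $(1-\gamma)^{-1}$~\cite{azar,sidford}. Our results show that this correspondence breaks down for span error under mixing. Lattimore and Hutter~\cite{lh} study general discount sequences from the viewpoint of time consistency. We know of no earlier minimax span-error bounds for deadlines or general discount sequences.

\paragraph{Value iteration and nonreversible chains.}
Schweitzer and Federgruen~\cite{sf} prove that undiscounted value iteration converges geometrically whenever it converges. Conditions for multistep span contraction are given in~\cite{fst}, and rates for relaxed and Halpern iterations under mixing in~\cite{sharp}. Our upper bounds need an auxiliary estimate of this type for the unmodified Bellman operator, which we prove in the appendix. Our hard instances are controlled versions of the direction-keeping walk of Diaconis, Holmes, and Neal~\cite{dhn}, with rewards built by potential-based shaping~\cite{ng}.

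\section{Markov Decision Processes, Discounting, and Stability}

An MDP $\cM=(S,A,r,P)$ has finite state and action spaces, a known reward $r:S\times A\to[0,1]$, and unknown transition laws $P_{s,a}$. We write $P_{s,a}[v]=\sum_{s'}P_{s,a}(s')v(s')$ and $\spn v=\max v-\min v$. A stationary deterministic policy $\pi$ induces a kernel $P_\pi$ on $S$. Throughout, $\tau\ge1$ is a known integer, and $c,C$ denote positive universal constants.

\begin{assumption}\label{as:mix}
For every stationary deterministic policy $\pi$, the kernel $K=P_\pi$ has a unique stationary distribution $\eta$, and $\max_s\|K^\tau(s,\cdot)-\eta\|_{\mathrm{TV}}\le1/4$.
\end{assumption}

The same bound then holds at all later times. Any two rows of $K^\tau$ are within $1/2$ in total variation, so
\begin{equation}\label{eq:mix}
\spn{K^{j\tau}f}\le2^{-j}\spn f\qquad\text{for all }f\in\mathbb R^S,\ j\ge0.
\end{equation}

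\begin{definition}[Discount sequences]
A discount sequence is a sequence $1=w_0\ge w_1\ge\dots\ge0$ with finite effective horizon $N=N(w):=\sum_tw_t$. It is \emph{geometric} if $w_t=\gamma^t$, a \emph{deadline} if $w_t=\1\{t<T\}$, and \emph{$L$-periodic} if $w_t=\beta^{\lfloor t/L\rfloor}$. The respective effective horizons are $(1-\gamma)^{-1}$, $T$, and $L/(1-\beta)$.
\end{definition}

One can view $w_t$ as the probability that an independent random horizon exceeds $t$. Let
\[
V_t(s):=\sup\E_s\Big[\sum_{u\ge0}w_{t+u}\,r(S_u,A_u)\Big],
\qquad q^w(s,a):=r(s,a)+P_{s,a}[V_1],
\]
where the supremum is over all history-dependent policies. For geometric $w$, the target $q^w$ is the usual optimal Q-function.

For any $g:S\times A\to\mathbb R$, define $(\B_gv)(s):=\max_a\{g(s,a)+P_{s,a}[v]\}$, and put $\B:=\B_r$. These operators are monotone, commute with constant shifts, and are nonexpansive in the sup norm and the span seminorm. Dynamic programming gives $V_t=\B_{w_tr}V_{t+1}$, and $V_t\to0$. Assumption~\ref{as:mix} makes the MDP unichain, so the average-reward optimality equation
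\begin{equation}\label{eq:aroe}
\rho_g+h_g=\B_gh_g
\end{equation}
has a solution $(\rho_g,h_g)\in\mathbb R\times\mathbb R^S$~\cite[Section 8.4]{puterman}. We fix a solution $(\rho,h)$ for $g=r$ and call $h$ the bias. Note that $\rho\in[0,1]$.

As in~\cite{wbg}, the learner receives $n$ independent samples from every $P_{s,a}$. Given $S$, $A$, and $\tau$, let $\nsp(w,\epsilon)$ be the least $n$ for which some estimator $\hat q$, possibly randomized, satisfies $\spn{\hat q-q^w}\le\epsilon$ with probability at least $4/5$ on every MDP obeying Assumption~\ref{as:mix}. Define $n_\infty(w,\epsilon)$ in the same way with the sup norm.

\section{Plug-in Estimation for Stable MDPs}

\subsection{Shortening the Discount Sequence}

The plug-in estimator $\hat q^{\,w}$ is the function $q^w$ of the MDP with the empirical kernel $\hat P$. To remove the horizon from its error bound, we apply it to a shorter sequence. Set
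\begin{equation}\label{eq:params}
M:=100\tau,\qquad \xi:=\frac1{30000\,\tau},\qquad
e_j:=104\,\tau\sum_{i\ge j}(1-\xi)^{i-j}\big(w_{iM}-w_{(i+1)M}\big).
\end{equation}
The number $e_j$ measures how much weight is lost soon after time $jM$. Given $\epsilon\in(0,1]$, let $j^*$ be the least $j\ge1$ with $e_j\le\epsilon/4$, and define
\begin{equation}\label{eq:short}
T_0:=j^*M,\qquad T_1:=\big\lceil10^8\tau^2\log(1+4/\epsilon)\big\rceil,\qquad
\bar w_t:=w_{\min\{t,T_0\}}\1\{t<T_0+T_1\}.
\end{equation}
Thus $\bar w$ follows $w$ until a quiet time, stays constant for a while, and stops. Since $\sum_je_j\le104\tau/\xi$, we have $j^*\le1+416\tau/(\xi\epsilon)$. Hence, for every $w$,
\begin{equation}\label{eq:shortN}
N(\bar w)\le T_0+T_1\le C\tau^3/\epsilon .
\end{equation}

\subsection{Sample Complexities}

\begin{theorem}[Upper bounds]\label{thm:upper}
There is a universal constant $C$ with the following property. Suppose Assumption~\ref{as:mix} holds, let $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and put $\iota:=\log(4|S||A|/\delta)$. Each guarantee below holds with probability at least $1-\delta$.
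\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every $w$, if $n\ge C\tau N^2\epsilon^{-2}\iota$, then $\nrm{\hat q^{\,w}-q^w}\le\epsilon$.
\item For every $w$, if $n\ge C\tau^7\epsilon^{-4}\iota$, then $\spn{\hat q^{\,\bar w}-q^w}\le\epsilon$.
\item If $w$ is geometric, or is a deadline with $T\ge C\tau^2\log(2/\epsilon)$, then an estimator using at most $C\tau^3\epsilon^{-2}\iota$ samples per pair satisfies $\spn{\hat q-q^w}\le\epsilon$.
\end{enumerate}
\end{theorem}

The geometric case of part (iii) is essentially known~\cite{wbg,cwcs,sharp}. We include it so that all rows of Table~\ref{tab} are proved under the same conventions.

\section{Proof of Theorem~\ref{thm:upper}}

We first compare $V_t$ with the scaled bias $w_th$, which shows that shortening changes the target very little. We then bound the statistical error of the plug-in estimator and combine the two estimates.

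\subsection{Distance from the Bias}

We use two deterministic lemmas, proved in Appendices~\ref{app:sens} and~\ref{app:block}. The first is a version of the sensitivity bounds in~\cite{wbg} and~\cite[Lemma 4.3]{sharp}.

\begin{lemma}\label{lem:sens}
For any rewards $g,g'$ and any corresponding solutions of \eqref{eq:aroe}, we have $\spn{h_{g'}-h_g}\le4\tau\spn{g'-g}$. In particular, $\spn h\le4\tau$.
\end{lemma}

\begin{lemma}\label{lem:block}
Let $v\in\mathbb R^S$, and let $\ell\ge1$ be an integer with $(\ell-1)\nrm{\B v-v-\rho}\le\frac14\spn{v-h}$. Then
\[
\spn{\B^Mv-h}\le\Big(1-\frac1{864\,(1+32\tau/\ell)}\Big)\spn{v-h}.
\]
With $\ell=1$, this gives $\spn{\B^Mv-h}\le(1-\xi)\spn{v-h}$ for every $v$.
\end{lemma}

\begin{proposition}\label{prop:bias}
For every discount sequence, all $t,j\ge0$, and all $T\ge1$,
\[
\spn{V_t}\le8\tau w_t,\qquad
\spn{V_{jM}-w_{jM}h}\le e_j,\qquad
\spn{\B^T0-h}\le\frac1{\exp(10^{-8}T/\tau^2)-1}.
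\]
\end{proposition}

\begin{proof}
Let $\omega_t:=\spn{V_t-w_th}$, which tends to zero. Since $\B_{w_tr}(w_th)=w_t\rho+w_th$,
\[
\omega_t\le\spn{V_{t+1}-w_th}\le\omega_{t+1}+4\tau(w_t-w_{t+1}).
\]
Summing gives $\omega_t\le4\tau w_t$, and the first bound follows.

Next put $w':=w_{t+M}$ and $\tilde V:=\B_{w'r}^MV_{t+M}$. Monotonicity gives $0\le V_t-\tilde V\le M(w_t-w')$. If $w'>0$, then $\tilde V=w'\B^M(V_{t+M}/w')$, so Lemma~\ref{lem:block} gives $\spn{\tilde V-w'h}\le(1-\xi)\omega_{t+M}$. If $w'=0$, both sides vanish. Therefore
\[
\omega_t\le(1-\xi)\,\omega_{t+M}+104\tau\,(w_t-w_{t+M}).
\]
Iterating proves the second bound.

For the third, let $\omega'_t:=\spn{\B^t0-h}$. This sequence is nonincreasing and at most $4\tau$, and we may assume $\omega'_T>0$. Since $0\le\B^{t+1}0-\B^t0\le1$, Lemma~\ref{lem:block} applies to $v=\B^t0$ with $\ell=1+\lfloor\omega'_t/4\rfloor$. Here $(1+\omega'_t)/5\le\ell\le2\tau$, so $1+32\tau/\ell\le170\tau/(1+\omega'_t)$. With $c_1:=1/(864\cdot170)$, we get, for $t+M\le T$,
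\[
\omega'_{t+M}\le\frac{\omega'_t}{1+c_1(1+\omega'_t)/\tau},
\qquad\text{that is,}\qquad
1+\frac1{\omega'_{t+M}}\ge\Big(1+\frac{c_1}\tau\Big)\Big(1+\frac1{\omega'_t}\Big).
\]
Also $1+1/\omega'_0\ge1+c_1/\tau$. Hence $1+1/\omega'_T\ge(1+c_1/\tau)^{T/M}\ge\exp(10^{-8}T/\tau^2)$.
\end{proof}

\subsection{Variance Propagation Bound}

The next proof adapts the telescoping argument of~\cite[Proposition 4.1]{wbg}. It uses no mixing property of the empirical kernel. We need the empirical Bernstein inequality~\cite[Theorem 1]{ams}: for $n$ i.i.d.\ variables in an interval of length $R$, with empirical variance $\hat\sigma^2$, the sample mean is within $\sqrt{2\hat\sigma^2x/n}+3Rx/n$ of the mean with probability at least $1-3e^{-x}$.

\begin{proposition}\label{prop:plug}
For every $w$ and $n\ge16\tau\iota$, with probability at least $1-\delta$,
\[
\nrm{\hat q^{\,w}-q^w}\le56\,N\sqrt{\tau\iota/n}.
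\]
\end{proposition}

\begin{proof}
Put $H:=8\tau$ and $z_t:=(\hat P-P)[V_{t+1}]$. Let $\hat\E$ denote expectation over a trajectory of the empirical MDP, with the data held fixed. Define
\[
\cE:=\sup\hat\E\sum_{t\ge0}|z_t(S_t,A_t)|,
\]
where the supremum is over policies and initial state-action pairs. By Proposition~\ref{prop:bias}, $\cE\le HN<\infty$. We have $V_t=\max_a\{w_tr-z_t+\hat P[V_{t+1}]\}$ and $V_t\to0$. So $q^w$ is the optimal Q-function of the empirical MDP with rewards $w_tr-z_t$, and consequently $\nrm{\hat q^{\,w}-q^w}\le\cE$.

Write $V_t=\underline v_t+w_tu_t$, where $\underline v_t:=\min V_t$ and $0\le u_t\le H$; take $u_t=0$ if $w_t=0$. Let $\hat\sigma_t^2(s,a)$ be the variance of $u_{t+1}$ under $\hat P_{s,a}$. Fix a policy and an initial pair, and set
\[
X_t:=u_t(S_t),\qquad X'_t:=\hat P_{S_t,A_t}[u_{t+1}],\qquad Y_t:=w_tX_t-w_{t+1}X'_t .
\]
Because $w_t\ge w_{t+1}$, we have $w_tX_t^2-w_{t+1}(X'_t)^2\le2X_tY_t\le2HY_t^+$. Shifting the index in the sum of second moments gives
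\[
\hat\E\sum_tw_{t+1}\hat\sigma_t^2(S_t,A_t)
=\hat\E\sum_tw_{t+1}\big(X_{t+1}^2-(X'_t)^2\big)\le2H\,\hat\E\sum_tY_t^+ .
\]
The inequality $V_t(s)\ge P_{s,a}[V_{t+1}]$ shows that $\underline v_t\ge\underline v_{t+1}$ and that
$Y_t^+\le Y_t+|z_t(S_t,A_t)|+\underline v_t-\underline v_{t+1}$.
Also, $\hat\E\sum_tY_t$ telescopes to $V_0(S_0)-\underline v_0$. As $V_0\le N$, we obtain
\begin{equation}\label{eq:var}
\hat\E\sum_tw_{t+1}\hat\sigma_t^2(S_t,A_t)\le2H(N+\cE).
\end{equation}

Let $\Lambda_t$ be the least $x\ge0$ such that $|z_t|\le w_{t+1}\big(\sqrt{2\hat\sigma_t^2x/n}+3Hx/n\big)$ at every pair. The function $u_{t+1}$ does not depend on the data, so $\Prob(\Lambda_t>x)\le3|S||A|e^{-x}$ and $\E e^{\Lambda_t/2}\le4|S||A|$. By Jensen's inequality, $\bar\Lambda:=N^{-1}\sum_tw_{t+1}\Lambda_t$ obeys the same moment bound. Thus $\bar\Lambda\le2\iota$ with probability at least $1-\delta$.

On this event, put $y:=2H\iota/n\le1$. Cauchy--Schwarz and \eqref{eq:var} give
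\[
\cE\le2\sqrt{yN(N+\cE)}+3yN\le2N\sqrt y+\tfrac12\cE+5yN .
\]
Hence $\cE\le14N\sqrt y=56N\sqrt{\tau\iota/n}$.
\end{proof}

\subsection{Concluding the Upper Bounds}

Part (i) is immediate from Proposition~\ref{prop:plug}.

\paragraph{Arbitrary discount sequences.}
Under $\bar w$, the value function at time $T_0$ is $w_{T_0}\B^{T_1}0$. By Proposition~\ref{prop:bias} and \eqref{eq:short}, both this function and $V_{T_0}$ are within $\epsilon/4$ of $w_{T_0}h$ in span. The two sequences agree before $T_0$, so nonexpansiveness gives $\spn{q^{\bar w}-q^w}\le\epsilon/2$. Now apply part (i) to $\bar w$ with accuracy $\epsilon/4$, and use \eqref{eq:shortN}. This proves part (ii).

\paragraph{Long deadlines and geometric discounting.}
We first estimate $h$, following the $\lambda$-targeting idea of~\cite{cwcs}. Suppose $\spn{f-h}\le4\tau$, and shift $f$ so that $0\le f\le8\tau$. Let $\gamma_0:=20\tau/(20\tau+1)$. Let $\Psi f$ be twice the optimal $\gamma_0$-discounted value for the known reward $(\gamma_0r(s,a)+(1-\gamma_0)f(s))/2\in[0,1]$. Its Bellman equation can be rearranged as
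\[
\Psi f=\B(\Psi f)+\frac{f-\Psi f}{20\tau}.
\]
This is \eqref{eq:aroe} for a perturbed reward. Lemma~\ref{lem:sens} gives $\spn{\Psi f-h}\le\frac15\spn{f-\Psi f}$, and hence $\spn{\Psi f-h}\le\frac14\spn{f-h}$.

Start from $f_0=0$. For $l=1,\dots,l^*:=\lceil\log_2(8\tau/\epsilon)\rceil$, let $f_l$ be the plug-in estimate of $\Psi f_{l-1}$ from $\lceil C4^l\tau(\iota+l^*-l+2)\rceil$ fresh samples per pair. If $\spn{f_{l-1}-h}\le4\tau2^{-(l-1)}$, then Proposition~\ref{prop:plug} gives $\spn{f_l-\Psi f_{l-1}}\le2\tau2^{-l}$, except with conditional probability $\delta2^{l-l^*-2}$. In that case $\spn{f_l-h}\le4\tau2^{-l}$. By induction, $\spn{f_{l^*}-h}\le\epsilon/2$ with probability at least $1-\delta/2$.

Finally, output $\hat q:=r+\hat P[f_{l^*}]$, using $\lceil C\tau^2\epsilon^{-2}\iota\rceil$ further samples per pair. By Hoeffding's inequality, $\spn{\hat q-(r+P[h])}\le3\epsilon/4$ with overall probability at least $1-\delta$. The batch sizes sum to $O(\tau^3\epsilon^{-2}\iota)$.

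For a deadline $T>T_1$, Proposition~\ref{prop:bias} shows that $q^w=r+P[\B^{T-1}0]$ is within $\epsilon/4$ of $r+P[h]$ in span. For geometric $w$, we use the anchoring device of~\cite{plugin}: fix a state $s_0$ and run the procedure on the kernel $\tilde P_{s,a}:=\gamma P_{s,a}+(1-\gamma)\delta_{s_0}$, which can be simulated from the data. Since $\spn{\tilde P_\pi^tf}=\gamma^t\spn{P_\pi^tf}$, this kernel satisfies Assumption~\ref{as:mix} with $2\tau$. The function $V_0$ solves its optimality equation \eqref{eq:aroe}, and $r+\tilde P[V_0]$ equals $q^w$ up to a constant. This proves part (iii). \qed

\section{Minimax Lower Bounds}

We now show that the horizon scales $\tau^3/\epsilon$ and $\tau^2\log(1/\epsilon)$ in the upper bounds are necessary. One MDP family treats both periodic discounting and deadlines.

\begin{theorem}[Span error can cost the full horizon]\label{thm:lower}
There are universal constants $C_0\ge8$ and $c>0$ with the following property. Let $L\ge3$ be odd, and let $\tau\ge C_0L$, $|S|\ge8L$, $|A|\ge2$, and $0<\epsilon\le c$. Suppose that either
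\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $w$ is $L$-periodic and $\tau\le N\le c\,\tau L^2/\epsilon$, or
\item $w$ is a deadline and $\tau\le N\le c\,\tau L\log(1/\epsilon)$.
\end{enumerate}
Then
\[
\nsp(w,\epsilon)\ge c\,\frac{\tau N^2}{\epsilon^2}\,\log\Big(1+\frac{|A|}L\Big).
\]
\end{theorem}

\begin{remark}
Taking $L=3$, $|S|=24$, and $|A|=2$ gives the first result of the introduction. It also gives an $\Omega(\tau^3\epsilon^{-4})$ bound when $N\asymp\tau/\epsilon$. These two bounds hold for adaptive sampling as well, because a learner with $n$ queries in total can be simulated from $n$ samples per pair. The proof also shows that all \emph{randomized} stationary policies of the hard instances mix within $\tau$ steps.
\end{remark}

The remaining lower bounds in Table~\ref{tab} come from the two-state chain of~\cite{wbg}. The short calculation is in Appendix~\ref{app:two}.

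\begin{proposition}\label{prop:two}
Let $|S|\ge2$, $4\le\tau\le N$, and $\epsilon\le1/192$. Then $n_\infty(w,\epsilon)\ge c\tau N^2\epsilon^{-2}$. If $w$ is geometric or a deadline, then also $\nsp(w,\epsilon)\ge c\tau^3\epsilon^{-2}$.
\end{proposition}

\begin{corollary}[Minimax rates]
Let $\tau$ and $1/\epsilon$ exceed a universal constant, and let $|S|,|A|\ge\tau$. For every $N\ge\tau$,
\[
\sup_{w:\,N(w)\le N}\nsp(w,\epsilon)=\widetilde\Theta\Big(\min\Big\{\frac{\tau N^2}{\epsilon^2},\frac{\tau^7}{\epsilon^4}\Big\}\Big).
\]
For a deadline $T\ge\tau$,
\[
\nsp(w,\epsilon)=
\begin{cases}
\widetilde\Theta(\tau T^2\epsilon^{-2}),&T\le c\,\tau^2\log(1/\epsilon),\\
\widetilde\Theta(\tau^3\epsilon^{-2}),&T\ge C\tau^2\log(1/\epsilon).
\end{cases}
\]
The supremum over all deadlines is $\widetilde\Theta(\tau^5\epsilon^{-2}\log^2(1/\epsilon))$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, since $\spn f\le2\nrm f$. For the lower bounds, let $L$ be the largest odd integer at most $\tau/C_0$. Then $L\asymp\tau$, $|S|\ge8L$, and $|A|\ge L$. Apply Theorem~\ref{thm:lower}(i) to the $L$-periodic sequence with effective horizon $\min\{N,c\tau L^2/\epsilon\}$. For deadlines, apply Theorem~\ref{thm:lower}(ii) and Proposition~\ref{prop:two}.
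\end{proof}

To describe the hard instances, let $\dist x$ be the circular distance from $x\in\Z_L$ to $0$, and put
\[
D:=\{d\in\Z_L:\dist d\ge L/8\}.
\]
Then $D=-D$ and $0\notin D$. The complement of $D$ has one element for $L\le7$, three for $L\in\{9,11\}$, and fewer than $L/4+1$ in general. Hence $|D|\ge2L/3$. Since $L$ is odd, we can divide by $2$ in $\Z_L$.

\begin{definition}[Hard MDP family]\label{def:hard}
Let $m$ be a positive multiple of $L$, put $p:=1/(4m)$, and let $0<\Delta\le p$. A \emph{position} is a pair $(i,x)$ with lane $i\in\{1,2\}$ and $x\in\Z_L$. A \emph{location} is either a singleton $\{(i,x)\}$ or a \emph{stop} $\{(i,x),(j,-x)\}$, where $2x\in D$ and $i,j\in\{1,2\}$. A state consists of a location and a bit $b\in\{0,1\}$.

Every action selects a position from the current location. At a stop, the first action selects the position with residue in $\{1,\dots,(L-1)/2\}$, and all other actions select the other position. When $(i,x)$ is selected, the instance $\cM_0$ behaves as follows.
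\begin{itemize}
\item The reward is $b/2+(1+\dist x-\dist{x+1})/4\in[0,1]$.
\item If $2(x+1)\in D$, the next location is $\{(i,x+1),(j,-x-1)\}$ with probability $p$ for each $j\in\{1,2\}$. In all remaining cases it is $\{(i,x+1)\}$.
\item Independently of the location, the bit flips with probability $p$.
\end{itemize}
For $\alpha:\Z_L\to A$, the instance $\cM_\alpha$ differs in one respect. In each state $(\{(1,x)\},0)$, the action $\alpha(x)$ flips the bit with probability $p+\Delta$.

There are at most $8L$ states. Any additional states copy the rewards and outgoing transitions of a fixed state with $b=1$.
\end{definition}

One can picture a shuttle on a segment. Its distance from the depot is $\dist x$, and the sign of $x$ is its direction. At a stop, the state does not record the direction of arrival. Having arrived from $(i,x)$, the controller \emph{continues} if it selects $(i,x+1)$ and \emph{reverses} otherwise. A stationary policy cannot tell these choices apart, which forces mixing. A controller with a clock can always continue, and the rewards encourage it to be at the depot whenever the weight drops. It can change lanes only by giving up this schedule.

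\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The proof has four steps. We verify mixing, bound the cost of leaving the schedule, derive a gap between two optimal values, and reduce to a testing problem. Let $(i_t,x_t)$ be the position selected at time $t$, and let $b_t$ be the bit. We use repeatedly that $pL\le1/4$ and $p\le1/12$, and that every instance and policy satisfy
\begin{equation}\label{eq:bit}
\Prob(b_{t+1}=0)\ge p+(1-3p)\,\Prob(b_t=0).
\end{equation}

\paragraph{Step 1: every stationary policy mixes in $O(m)$ steps.}
Fix an instance and a stationary policy $\pi$, possibly randomized. Say that the chain is \emph{at} $(i,x)$ if its bit is $0$ and $(i,x)$ is selected. For $d\in D$, let $L\nu_{ij}(d)$ be the probability that $\pi$ selects $(j,d/2)$ in the state $(\{(i,-d/2),(j,d/2)\},0)$. Put $\nu_{ij}=0$ outside $D$. One of the two positions must be selected, so
\begin{equation}\label{eq:tour}
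\nu_{ij}(d)+\nu_{ji}(-d)=\1_D(d)/L .
\end{equation}

Consider a block of $m$ steps started at $(i,x)$. The path with no stop and no flip ends at $(i,x)$ and has probability at least $(1-4p)^m\ge1/4$. Next consider paths with no flip and exactly one stop, at which the chain arrives with residue $-d/2$ and reverses into lane $j$. There are $m/L$ possible times for this stop, and each such path ends at $(j,x+d)$. Their total probability is at least $(m/L)\,p\,(1-4p)^mL\nu_{ij}(d)\ge\nu_{ij}(d)/16$. So a block moves the chain from $(i,x)$ to $(j,x+d)$ with probability at least
\begin{equation}\label{eq:blockmove}
\tfrac1{16}\big(\1\{i=j,\ d=0\}+\nu_{ij}(d)\big).
\end{equation}

By \eqref{eq:tour}, there is a lane $j$ such that $\nu_{ij}$ has mass at least $1/3$ for $i\ne j$. Also, $\nu:=\nu_{jj}$ has mass in $[1/3,1/2]$. From any state $s$, \eqref{eq:bit} shows that the bit is $0$ after one block with probability at least $(1-e^{-3/4})/3\ge1/6$. After a second block, the chain is at a position of lane $j$ with probability at least $1/288$. Let $\lambda_s$ be the conditional law of its residue on that event.

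Apply \eqref{eq:blockmove} three more times, and then take one step with no stop and no flip. With $*$ denoting convolution on $\Z_L$, this gives
\[
P_\pi^{5m+1}\big(s,(\{(j,x+1)\},0)\big)\ge\frac{(\lambda_s*\mu)(x)}{576\cdot16^3},
\qquad \mu:=\nu*(\delta_0+\nu)*(\delta_0+\nu).
\]
We have $\mu\le3/L$ pointwise. Write $\check\nu(d):=\nu(-d)$, and likewise $\check\mu$. By \eqref{eq:tour}, $(\delta_0+\nu)*(\delta_0+\check\nu)\ge\1_D/L$. Since $\1_D*\1_D\ge2|D|-L\ge L/3$, it follows that
\[
\mu*\check\mu\ge L^{-2}\,\nu*\check\nu*\1_D*\1_D\ge\frac1{27L}\qquad\text{pointwise.}
\]
Therefore, for any two states $s,s'$,
\[
\sum_x\min\{(\lambda_s*\mu)(x),(\lambda_{s'}*\mu)(x)\}
\ge\frac L3\sum_x(\lambda_s*\mu)(x)\,(\lambda_{s'}*\mu)(x)\ge\frac1{81}.
\]
Any two rows of $P_\pi^{5m+1}$ thus overlap in a universal positive mass. Hence $P_\pi$ has a unique stationary distribution and mixes within $C_0m$ steps, for a universal $C_0\ge8$. We now fix
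\begin{equation}\label{eq:m}
m:=L\lfloor\tau/(C_0L)\rfloor\in[\tau/(2C_0),\ \tau/C_0],
\end{equation}
so that all instances satisfy Assumption~\ref{as:mix}.

\paragraph{Step 2: the cost of leaving the schedule.}
Let $\phi:=0$ in case (i) and $\phi:=T$ in case (ii). The weight drops, meaning $w_{t-1}>w_t$, only at times $t\equiv\phi\pmod L$. Define the \emph{lag} $d_t:=x_t-t+\phi\in\Z_L$, which equals $x_t$ at those times.

We claim that, under any policy and given any history through the action at a time $\sigma$ with $d_\sigma\ne0$,
\begin{equation}\label{eq:late}
\E\sum_{t>\sigma}(w_{t-1}-w_t)\dist{d_t}\ge w_\sigma\Gamma,\qquad
\Gamma:=\begin{cases}\min\{1/4,\ L^2/(128pN)\}&\text{in case (i)},\\[2pt]
\frac12\exp(-8pN/L)&\text{in case (ii)}.\end{cases}
\end{equation}

The lag changes only at a reversal, and then $d_t=d_{t-1}-2(x_{t-1}+1)$ with $2(x_{t-1}+1)\in D$. Call $t$ an \emph{opportunity} if $d_{t-1}=2(x_{t-1}+1)\in D$. A nonzero lag can become zero only if a stop appears at an opportunity.

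Whether $t$ is an opportunity is known at time $t-1$, and the stop then appears with probability $2p$. If $t<t'<t+L$ are both opportunities, there must be a reversal in $[t,t')$. So the expected number of opportunities in the next $L$ steps is at most $1+2pL$. Given any history, therefore,
\begin{equation}\label{eq:catch}
\Prob(\text{a nonzero lag becomes zero within the next $L$ steps})\le2p(1+2pL)\le4p .
\end{equation}

In case (ii), the claim is trivial for $\sigma\ge T$. For $\sigma<T$, \eqref{eq:catch} gives $\E\dist{d_T}\ge(1-4p)^{\lceil T/L\rceil}\ge\Gamma$.

In case (i), let $\Gamma^*$ be the infimum of the left side of \eqref{eq:late} divided by $w_\sigma$, over all such times, histories, and policies. Fix one of these, and let $t_1$ be the first multiple of $L$ exceeding $\sigma$. Put
\[
\bar d:=\E\dist{d_{t_1}},\qquad\theta:=\Prob(d_{t_1}=0),\qquad
\zeta:=\Prob(d_u\in D\text{ for some }\sigma\le u<t_1).
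\]
Condition on the first $u$ in the last event. The lag can reach zero only from $D$, so \eqref{eq:catch} gives $\theta\le4p\zeta$. With conditional probability at least $1-2pL\ge1/2$, no stop appears in $(u,t_1]$, and then $\dist{d_{t_1}}\ge L/8$. Thus $\bar d\ge\zeta L/16$. Consequently
\[
\theta\le64\,p\,\bar d/L\qquad\text{and}\qquad\bar d\ge1-\theta\ge1/2 .
\]
The normalized cost is therefore at least
\[
(1-\beta)\bar d+\beta(1-\theta)\Gamma^*\ \ge\ \beta\Gamma^*+\bar d\,\big(1-\beta-64p\Gamma^*/L\big).
\]
Suppose $\Gamma^*\le(1-\beta)L/(128p)$. Taking the infimum then gives $\Gamma^*\ge\beta\Gamma^*+(1-\beta)/4$, so $\Gamma^*\ge1/4$. Since $1-\beta=L/N$, this proves \eqref{eq:late}.

\paragraph{Step 3: the gap between the lanes.}
Let $s_i:=(\{(i,-\phi)\},0)$ for $i=1,2$. Both states have lag zero at time $0$. We show that, if $\Delta N/p\le\Gamma$, then
\begin{equation}\label{eq:gap}
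V_0(s_1)-V_0(s_2)=0\ \text{ in }\cM_0,\qquad
V_0(s_1)-V_0(s_2)\ge\frac{\Delta N}{64p}\ \text{ in every }\cM_\alpha .
\end{equation}

Let $I_t$ indicate that a perturbed state-action pair is used at time $t$; in $\cM_0$ it is always zero. The conditional mean of $b_{t+1}$ is $p+(1-2p)b_t+\Delta I_t$. Moreover, $\dist{x_{t+1}}=\dist{x_t+1}$ whether or not the controller reverses. Solving the recursion for $\E b_t$ and summing the distance terms by parts, we find that the expected weighted reward of any policy started from $s_i$ is
\begin{equation}\label{eq:return}
R_0+\E\Big[\frac\Delta2\sum_{t\ge0}\kappa_tI_t-\frac14\sum_{t\ge1}(w_{t-1}-w_t)\dist{d_t}\Big],
\qquad\kappa_t:=\sum_{u>t}w_u(1-2p)^{u-t-1}.
\end{equation}
Here $R_0$ does not depend on $i$, the policy, or the instance. We have $\kappa_t\le w_t/(2p)$. Since $N\ge4m$, we also have
\begin{equation}\label{eq:kappa}
\sum_t\kappa_t=\sum_uw_u\frac{1-(1-2p)^u}{2p}\ge\frac1{4p}\sum_{u\ge2m}w_u\ge\frac N{8p}.
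\end{equation}

In $\cM_0$, never reversing is optimal, and both values equal $R_0$.

Now consider $\cM_\alpha$ started from $s_2$, and let $\sigma$ be the time of the first reversal. Then $I_t=0$ for $t\le\sigma$, and $d_\sigma\ne0$ if $\sigma<\infty$. Both discount families satisfy $\sum_{t\ge\sigma}w_t\le w_\sigma N$. So the positive term in \eqref{eq:return} is at most $w_\sigma\Delta N/(4p)$. By \eqref{eq:late}, the conditional expectation of the subtracted term is at least $w_\sigma\Gamma/4$. Reversing is thus never profitable, and $V_0(s_2)=R_0$.

From $s_1$, use the policy that never reverses and plays $\alpha(x)$ at $\{(1,x)\}$. By \eqref{eq:bit}, $\Prob(b_t=0)\ge1/3$ for all $t$. The location and the bit move independently, so $\E I_t\ge(1-2p)/3\ge1/4$. Together with \eqref{eq:kappa}, this gives $V_0(s_1)\ge R_0+\Delta N/(64p)$ and proves \eqref{eq:gap}.

\paragraph{Step 4: testing and calibration.}
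Set $\Delta:=192\,p\,\epsilon/N$. We need $192\epsilon\le\Gamma$, which also ensures $\Delta\le p$. By \eqref{eq:m}, $1/p\ge2\tau/C_0$. In case (i), the requirement follows from $\epsilon\le c$ and $N\le c\tau L^2/\epsilon$ when $c$ is small. In case (ii), a small $c$ gives $8pN/L\le\frac12\log(1/\epsilon)$, so $\Gamma\ge\sqrt\epsilon/2\ge192\epsilon$.

By \eqref{eq:gap}, the difference $V_0(s_1)-V_0(s_2)$ is $0$ in $\cM_0$ and at least $3\epsilon$ in every $\cM_\alpha$. If $\spn{\hat q-q^w}\le\epsilon$, then $\max_a\hat q(s_1,a)-\max_a\hat q(s_2,a)$ is within $\epsilon$ of this difference. An estimator with success probability $4/5$ therefore tests $\cM_0$ against the uniform mixture of the $\cM_\alpha$, with error probabilities summing to at most $2/5$.

We bound the power of such a test by the standard second-moment method for mixtures~\cite{ingster}. Let $Z_{x,a}$ be the likelihood ratio of the $n$ samples from the state $(\{(1,x)\},0)$ and action $a$, for flip probability $p+\Delta$ against $p$. Under $\cM_0$ these variables are independent, with mean one and second moment
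\[
\Big(1+\frac{\Delta^2}{p(1-p)}\Big)^n\le e^{2n\Delta^2/p}.
\]
The likelihood ratio of the mixture is $Z=\prod_x\big(|A|^{-1}\sum_aZ_{x,a}\big)$. Suppose $n\le\frac p{4\Delta^2}\log(1+|A|/L)$. Then $e^{2n\Delta^2/p}\le1+|A|/(2L)$, and so
\[
\E Z^2\le\Big(1+\frac{e^{2n\Delta^2/p}-1}{|A|}\Big)^L\le\Big(1+\frac1{2L}\Big)^L<2 .
\]
The total variation distance is then at most $\frac12\sqrt{\E Z^2-1}\le1/2$, so the two errors of any test sum to at least $1/2$. We conclude that
\[
\nsp(w,\epsilon)>\frac{N^2}{4\cdot192^2\,p\,\epsilon^2}\log\Big(1+\frac{|A|}L\Big).
\]
Since $1/p\ge2\tau/C_0$, the theorem follows.
\end{proof}

\section{Conclusion}

When all stationary policies mix, the optimal Q-function can be estimated up to a constant at a horizon-free rate for every discount sequence. The worst-case rate is $\tau^3\epsilon^{-2}$ for geometric discounting, $\tau^5\epsilon^{-2}\log^2(1/\epsilon)$ for deadlines, and $\tau^7\epsilon^{-4}$ in general. Below the corresponding critical horizons, ignoring the constant need not reduce the sample complexity at all.

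Some questions remain. Our lower bounds attain the exact powers of $\tau$ when $|S|,|A|\ge\tau$ and all pairs are sampled equally often. With two actions they lose one factor of $\tau$, and we do not know the optimal powers for small state spaces or for adaptive sampling. In addition, our estimators are model-based and the horizon-free ones take $\tau$ as an input. It would be useful to attain the same rates with a model-free recursion.

\appendix

\section{Proof of Lemma~\ref{lem:sens}}\label{app:sens}

Put $z:=g'-g$ and $f:=h_{g'}-h_g$, shifted so that $\max f=-\min f=:\omega$. Let $\pi$ and $\pi'$ attain the maxima in \eqref{eq:aroe} for $g$ and $g'$. Define $\zeta_+:=\max z-(\rho_{g'}-\rho_g)$ and $\zeta_-:=(\rho_{g'}-\rho_g)-\min z$. Subtracting the two equations gives
\[
P_\pi f-\zeta_-\le f\le P_{\pi'}f+\zeta_+ .
\]
Evaluating at a maximizer $s_+$ and a minimizer $s_-$ of $f$ shows that $\zeta_\pm\ge0$.

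Let $K$ be the kernel of the stationary deterministic policy that follows $\pi'$ on $\{f>0\}$ and $\pi$ elsewhere. Then $f^+\le Kf^++\zeta_+$ and $f^-\le Kf^-+\zeta_-$. Iterate each inequality $\tau$ times, evaluate at $s_+$ and $s_-$ respectively, and add:
\[
2\omega\le\tau\spn z+\omega\big[K^\tau(s_+,\{f>0\})+K^\tau(s_-,\{f<0\})\big]\le\tau\spn z+\tfrac32\omega .
\]
The last step holds because the two rows are within $1/2$ in total variation. Hence $\spn f=2\omega\le4\tau\spn z$. Taking $g=0$, $h_g=0$, and $g'=r$ gives $\spn h\le4\tau$. \qed

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

Assume $\omega:=\spn{v-h}>0$, since otherwise there is nothing to prove. Define
\[
G(s,a):=\frac{\rho+h(s)-r(s,a)-P_{s,a}[h]}\omega,\qquad
f_u:=\frac{\B^uv-u\rho-h-\min(v-h)}\omega .
\]
Then $G\ge0$, $\min_aG(s,a)=0$, and $f_{u+1}=\B_{-G}f_u$. It follows that $0\le f_u\le1$, that $\max f_u$ is nonincreasing, and that $\min f_u$ is nondecreasing. By nonexpansiveness and the hypothesis on $\ell$,
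\begin{equation}\label{eq:lip}
\nrm{f_u-f_{u'}}\le1/4\qquad\text{whenever }|u-u'|<\ell .
\end{equation}

Put $k:=32\tau$, $J:=1+k/\ell$, and $\chi:=1/(864J)$. We must show that $\spn{f_M}\le1-\chi$. This is clear if $\max f_k\le1-\chi$. We therefore assume $\max f_k>1-\chi$ and prove that $\min f_M\ge\chi$.

\paragraph{A cheap stationary policy that visits high states.}
Let $U:=\{y:f_u(y)\ge3/4\text{ for some }0\le u\le k\}$. Start at a maximizer of $f_k$, and at step $i$ take an action attaining the maximum in $\B_{-G}f_{k-i-1}$. For every $i\le k$,
\[
\E\Big[f_{k-i}(S_i)-\sum_{j<i}G(S_j,A_j)\Big]=\max f_k>1-\chi .
\]
Hence $\E\sum_{j<k}G(S_j,A_j)\le\chi$. By Markov's inequality, $\Prob(S_i\notin U)\le4\chi$.

Let $\lambda:=8\chi/k$ and $g(s,a):=\lambda\1_U(s)-G(s,a)$. The pair $(0,0)$ solves \eqref{eq:aroe} for the reward $-G$, so Lemma~\ref{lem:sens} gives $\spn{h_g}\le4\tau\lambda=\chi$. By telescoping \eqref{eq:aroe}, the expected $t$-step sum of $g$ is at most $t\rho_g+\chi$ under any policy. It is at least $t\rho_g-\chi$ under a stationary deterministic policy $\pi$ that attains the maximum in \eqref{eq:aroe}.

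The upper bound, applied to the trajectory above, gives
\[
k\rho_g\ge8\chi(1-4\chi)-2\chi\ge4\chi=k\lambda/2 .
\]
Let $K:=P_\pi$ have stationary distribution $\eta$. Since $\rho_g$ is the $\eta$-average of $g$ under $\pi$, we have $\rho_g\le\lambda\eta(U)$. Thus $\eta(U)\ge1/2$. The lower bound gives
\begin{equation}\label{eq:cost}
\E^\pi_s\sum_{j<t}G(S_j,A_j)\le t\lambda+\chi\le26\chi\qquad\text{for all }s\in S,\ t\le M .
\end{equation}

\paragraph{Arriving at the right time.}
By \eqref{eq:lip}, for each $y\in U$ there is a multiple $\theta(y)\in[0,k]$ of $\ell$ with $f_{\theta(y)}(y)\ge1/2$. The map $\theta$ takes at most $J$ values. For $t\ge k$, define
\[
\psi_t(x):=\sum_{y\in U}\min\big\{K^{t-\theta(y)}(x,y),\ \eta(y)\big\}\in[0,1].
\]
For every $x$,
\[
\sum_{t=k}^{3k}\psi_t(x)\ge\sum_{j=k}^{2k}\sum_{y\in U}\min\{K^j(x,y),\eta(y)\}\ge(k+1)\big(\eta(U)-\tfrac14\big)\ge\frac{k+1}4 .
\]
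So for some $t\in[k,3k]$, the $\eta$-average of $\psi_t$ is at least $1/8$. By \eqref{eq:mix}, $K^{4\tau}\psi_t\ge1/16$ everywhere. With $t':=t+4\tau\le M$, every state $s$ therefore satisfies
\[
\sum_{y\in U}K^{t'-\theta(y)}(s,y)\ge\frac1{16}.
\]
Hence some value $u$ of $\theta$, depending on $s$, has $K^{t'-u}(s,\theta^{-1}(u))\ge1/(16J)$. Following $\pi$ for $t'-u$ steps and using \eqref{eq:cost}, we obtain
\[
f_{t'}(s)\ge(K^{t'-u}f_u)(s)-26\chi\ge\frac1{32J}-26\chi=\chi .
\]
Thus $\min f_M\ge\chi$, as required. When $\ell=1$, we have $864J\le30000\,\tau$, which gives the last assertion. \qed

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}

Take $m:=\lfloor\tau/4\rfloor$ and $p:=1/(4m)$. The state is a bit $b$, the reward is $b$, and every action flips the bit with probability $p$. In the alternative instance, one action at $b=0$ flips it with probability $p+\Delta$, where $\Delta\le p$. Additional states copy state $1$. Assumption~\ref{as:mix} holds because $(1-2p)^{4m}\le1/4$.

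As in Step 4 of the proof of Theorem~\ref{thm:lower}, the two data laws are within $1/2$ in total variation when $n\le p/(4\Delta^2)$. It therefore suffices to separate the targets by $3\epsilon$.

The calculation behind \eqref{eq:return}, with \eqref{eq:bit} and \eqref{eq:kappa}, shows that the perturbation raises $V_0(0)$ by at least $\Delta N/(24p)$. Choosing $\Delta:=72p\epsilon/N$ proves the first claim.

For the second claim, note that $V_t(1)\ge V_t(0)$, so the perturbed action is always optimal at state $0$. Hence $V_0(1)-V_0(0)=\sum_tw_t(1-2p-\Delta)^t$ in the alternative instance, and the same formula holds with $\Delta=0$ in the original one. Geometric sequences and deadlines with $N\ge4m$ have $w_m\ge3/4$. The two differences are thus separated by at least
\[
\Delta\sum_{t=1}^mw_t\,t\,(1-3p)^{t-1}\ge\frac{\Delta m^2}{16}.
\]
Choosing $\Delta:=48\epsilon/m^2\le p$ completes the proof. \qed

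\end{document}
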